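\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{aspt}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hp}{{\hat{\pi}}}

\begin{document}
\title{An Elementary Proof of the Policy Improvement Bound\\
in Continuous Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main results of Zhao, Tang and Yao (2023) on continuous reinforcement
learning (RL) are a performance-difference formula and, built on it, a bound
on the error of the local approximation used in trust region methods. Their
proof of the bound rests on a theorem from optimal transport. We give a
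self-contained proof in which that theorem is replaced by two elementary
steps: a Gaussian average of the fundamental theorem of calculus, and the
inequality $g\le s+(g-s)_+$. The hypotheses and the dependence on the
KL-divergence are retained. The explicit constant has to change, since the one
originally stated is false. We give a family of counterexamples, on which our
corrected bound is attained up to a numerical factor.
\end{abstract}

\section{Introduction}
Trust region methods in reinforcement learning (RL) improve a policy $\pi$ by
optimizing a surrogate $L^\pi(\hp)$ for the performance $\eta(\hp)$ of a
candidate $\hp$ \cite{KL02,TRPO}. The surrogate can be estimated without
running $\hp$, and a bound on its error turns it into a guarantee of
improvement. Zhao, Tang and Yao \cite{ZTY} carried this scheme over to
controlled diffusions. They derive a formula for $\eta(\hp)-\eta(\pi)$
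\cite[Theorem 2]{ZTY}, and from it the error bound \cite[Theorem 5]{ZTY}.

\vskip 7pt
The formula is an application of It\^o calculus; the difficulty is in the
bound. There one has to compare the means of a function $f$ under two nearby
distributions, knowing only that $\nabla f$ is square integrable and that the
two densities are bounded. Two questions arise.

\vskip 7pt
\noindent(\textbf{Q1}) Can this comparison be made directly from a coupling of
the two state processes, by calculus alone?

\vskip 7pt
\noindent(\textbf{Q2}) How does the constant in the bound depend on the
discount factor $\beta$?

\vskip 7pt
\noindent\textbf{Main contributions}.
We prove both the formula (Theorem \ref{thm:pdf}) and the bound (Theorem
\ref{thm:bound}), using only textbook stochastic calculus and Pinsker's
inequality. The simplification comes from the short proof of Lemma
\ref{lem:key}, which answers (\textbf{Q1}). It removes from the argument the
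Wasserstein distance, the negative Sobolev norm, and the theorem comparing the
two, together with the transport theory behind that theorem.

We do not prove the bound with the constant printed in \cite{ZTY}, because
that statement is false (Section \ref{sc41}). The printed constant decays like
$\beta^{-3}$, while the correct order is $\beta^{-1}$; this answers
(\textbf{Q2}). Our constant is within a factor $3.2$, in every dimension, of
the one obtained by using the optimal transport theorem in place of Lemma
\ref{lem:key}.

\vskip 7pt
\noindent\textbf{Related works}.
The discrete-time formula and bound are due to \cite{KL02,TRPO}. In continuous
time, applying It\^o's formula to the value function of one policy along the
path of another is the classical verification argument; see \cite{JZ23,CGZ25}
for its use in RL. Recent versions of the formula appear in \cite{GHYZ26},
under a transversality condition, and in \cite{HQZZ26}, under growth
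conditions. Our proof of Theorem \ref{thm:pdf} is this known argument. The
synchronous coupling in Lemma \ref{lem:coupling} and its drift estimate are
those of \cite{ZTY}.

\vskip 7pt
For the comparison of means, \cite{ZTY} invokes the inequality
$\|\nu-\nu'\|_{\dot H^{-1}}\le\sqrt m\,W_2(\nu,\nu')$ for probability measures
with densities at most $m$, due to Loeper \cite{Loeper}; see also
\cite[Theorem 5]{Peyre}. It is proved by moving mass along an \emph{optimal}
transport \cite{Brenier} and showing, by displacement convexity \cite{McCann},
that the intermediate densities stay below $m$. Another available route
combines a pointwise inequality for Sobolev functions \cite{BH93} with the
Hardy--Littlewood maximal theorem; see \cite{TTY} for estimates of this kind.
Thus Lemma \ref{lem:key} is known up to its constant. What we contribute is a
proof that needs neither theory, and which we have not seen elsewhere.

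\vskip 7pt
The ingredients of that proof have precedents. Joining two points through a
common set of intermediate points is the idea behind Morrey's inequality
\cite[Section 5.6]{Evans}. Gaussian smoothing at the scale $|x-y|$ is used,
together with maximal inequalities, for the dimension-free estimates in
\cite{ABT,Sha}. Cutting a function at a height proportional to the variable of
integration is familiar from Marcinkiewicz interpolation.

\vskip 7pt
\noindent\textbf{Organization of the paper}.
Section \ref{sc2} fixes the model, and Section \ref{sc3} states the results.
Section \ref{sc4} contains two examples, and Section \ref{sc5} concludes.
Complete proofs are in Appendix \ref{app}.

\vskip 7pt
\noindent\textbf{Notation}.
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius
norm, $A\circ B:=\operatorname{Tr}(A^\top B)$, and $s_+:=\max(s,0)$. The
$L^1$ and $L^2$ norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The space
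$\dot H^1$ consists of the locally integrable functions on $\R^n$ whose weak
gradient is in $L^2$.

\section{Formulation and Preliminaries}
\label{sc2}

\textbf{Continuous RL}.
The model is that of \cite{WZZ20,ZTY}. It has states $x\in\R^n$, actions
$a\in\A$, drift $b(x,a)$, diffusion matrix $\sigma(x,a)$, reward $r(x,a)$, and
a regularizer $p$ with weight $\gamma\ge0$. A feedback policy $\pi$ enters
through the averages
\begin{gather*}
b_\pi(x):=\int_\A b(x,a)\pi(a\mid x)\dd a,\qquad
\sigma_\pi(x):=\Big(\int_\A\sigma\sigma^\top(x,a)\pi(a\mid x)\dd a\Big)^{1/2},\\
r_\pi(x):=\int_\A\big(r(x,a)+\gamma p(x,a,\pi)\big)\pi(a\mid x)\dd a .
\end{gather*}
With $B$ an $n$-dimensional Brownian motion, its state process solves
\begin{equation}
\label{sde}
\mathrm{d}X_t=b_\pi(X_t)\dd t+\sigma_\pi(X_t)\dd B_t,\qquad X_0\sim\mu .
\end{equation}
Throughout, $\pi$ and $\hp$ are two policies, with state processes $X$ and
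$\hat X$.

\vskip 7pt
\noindent\textbf{Performance metric}.
For $\beta>0$, the value function and the performance of $\pi$ are
\[
V(x;\pi):=\E\Big[\int_0^\infty e^{-\beta t}r_\pi(X_t)\dd t\;\Big|\;X_0=x\Big],
\qquad \eta(\pi):=\int_{\R^n}V(x;\pi)\,\mu(\mathrm{d}x).
\]
We abbreviate $V:=V(\cdot\,;\pi)$.

\vskip 7pt
\noindent\textbf{$q$-value}.
The $q$-value of $\pi$ \cite{JZ23}, and its regularized average under $\hp$,
are
\begin{align}
q(x,a;\pi)&:=r(x,a)+b(x,a)\cdot\nabla V(x)
+\tfrac12\sigma\sigma^\top(x,a)\circ\nabla^2V(x)-\beta V(x),\label{defq}\\
f(x)&:=\int_\A\hp(a\mid x)\big(q(x,a;\pi)+\gamma p(x,a,\hp)\big)\dd a .
\label{deff}
\end{align}
(The factor $\gamma$ is missing from some displays of \cite{ZTY}; we follow
its Theorem 2.)

As in \cite{ZTY}, the objects in the statements are taken to be well defined.
That is, for both policies \eqref{sde} is well posed, with locally bounded
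coefficients and a density at positive times; $V\in C^2$; and the integrals
defining $\eta(\pi)$ and $\eta(\hp)$, as well as those in \eqref{pdf} and
\eqref{local} below, converge absolutely.

\section{Main Results}
\label{sc3}
Section \ref{sc31} expresses discounting through a random time. Section
\ref{sc32} treats the performance-difference formula, and Section \ref{sc33}
the bound.

\subsection{Discounted Occupation Time}
\label{sc31}
The discounted occupation time $d^\pi_\mu$ is the density of the measure
$\int_0^\infty e^{-\beta t}\,\mathbb P(X_t\in\cdot)\dd t$. Let $\tau$ be an
exponential variable of rate $\beta$, independent of the state processes. Its
tail is $e^{-\beta t}$ and its density is $\beta e^{-\beta t}$. Hence, for
measurable $h\ge0$,
\begin{equation}
\label{clock}
\E\int_0^\tau h(t)\dd t=\int_0^\infty e^{-\beta t}h(t)\dd t
=\frac1\beta\,\E h(\tau),
\end{equation}
and $X_\tau$, $\hat X_\tau$ have densities $\beta d^\pi_\mu$,
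$\beta d^{\hp}_\mu$.

\subsection{Performance-Difference Formula}
\label{sc32}
The proof in \cite{ZTY} discards a boundary term at infinite time. We make
this step explicit, since it can fail (Section \ref{sc42}). Put
$T_k:=k\wedge\inf\{t\ge0:|\hat X_t|\ge k\}$.

\begin{thm}
\label{thm:pdf}
The formula
\begin{equation}
\label{pdf}
\eta(\hp)-\eta(\pi)=\int_{\R^n}d^{\hp}_\mu(x)f(x)\dd x
\end{equation}
holds if and only if
\begin{equation}
\label{trans}
\lim_{k\to\infty}\E\big[e^{-\beta T_k}V(\hat X_{T_k})\big]=0 .
\end{equation}
In particular, it holds if $b_\hp$ and $\sigma_\hp$ are bounded and $V$ has
polynomial growth.
\end{thm}

The proof, in Appendix \ref{app1}, is one application of It\^o's formula.
Because \eqref{trans} is necessary, the theorem covers every case in which the
formula is true.

\subsection{Continuous TRPO/PPO}
\label{sc33}
\textbf{Local approximation function}.
The surrogate of \cite{ZTY} averages $f$ over the states visited by the
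current policy:
\begin{equation}
\label{local}
L^\pi(\hp):=\eta(\pi)+\int_{\R^n}d^\pi_\mu(x)f(x)\dd x .
\end{equation}
To bound its error we work in the setting of \cite{ZTY}, where $V$ has
polynomial (indeed subquadratic) growth \cite[Appendix A]{ZTY} and the
dynamics satisfy the following conditions. The growth of $V$ serves only to
ensure \eqref{trans}.

\begin{aspt}
\label{aspt}
There are positive constants $\sigma_0,\bar\sigma_0,C_\sigma,C_b$ such that,
for all $x,x',a$ and $\nu\in\{\pi,\hp\}$:\\
(i) $\sigma_0^2I\le\sigma\sigma^\top(x,a)\le\bar\sigma_0^2I$;\\
(ii) $\|\sigma_\nu(x)-\sigma_\nu(x')\|_F\le C_\sigma|x-x'|$;\\
(iii) $(x-x')\cdot(b_\nu(x)-b_\nu(x'))\le C_b|x-x'|^2$;\\
(iv) $\bar b:=\sup_{x,a}|b(x,a)|<\infty$ and $\beta>c:=2C_b+1+2C_\sigma^2$.
\end{aspt}

Items (i)--(iii) are \cite[Assumption 1]{ZTY} in the form used in the proofs
there, and (iv) is the remaining hypothesis of \cite[Lemma 4]{ZTY}. Set
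\[
C_*:=\bar b^2+\frac{n\bar\sigma_0^4}{2\sigma_0^2},\qquad
\varepsilon:=\sup_x\|\hp(\cdot\mid x)-\pi(\cdot\mid x)\|_1,\qquad
D:=\sup_xD_{\mathrm{KL}}\big(\hp(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\big).
\]
Conditions (ii) and (iii) give pathwise uniqueness, so the solutions of
\eqref{sde} are strong \cite[Section 5.3]{KS91}. We may therefore run $X$ and
$\hat X$ from the same initial state with the same Brownian motion. The first
lemma says that they are then close at time $\tau$.

\begin{lem}
\label{lem:coupling}
Under Assumption \ref{aspt}, we have
$\E|\hat X_\tau-X_\tau|^2\le C_*\varepsilon^2/(\beta-c)$.
\end{lem}

The second lemma passes from states to values of $f$. It applies to any joint
distribution, and so to the coupling at hand. Let
$\kappa:=\mathbb P(|N|>1)=0.3173\ldots$, where $N$ is a standard normal
variable.

\begin{lem}
\label{lem:key}
Let $Y,Z$ be random vectors in $\R^n$, each with a density bounded by $m$,
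and with $\E|Y-Z|^2<\infty$. Then for every $f\in\dot H^1$,
\begin{equation}
\label{key}
\kappa\,\E|f(Y)-f(Z)|\le\|\nabla f\|_2\,\sqrt{m\,\E|Y-Z|^2}.
\end{equation}
\end{lem}

\noindent\textit{Proof sketch}.
The details are in Appendix \ref{app2}. Integrating $\nabla f$ along the
segment from $Y$ to $Z$ does not work, because the intermediate points may
concentrate: if $Z=-Y$, every segment passes through the origin. We go instead
through a random third point, chosen so that the velocity of each leg has
density at most $1/\kappa$ times the standard Gaussian density, whatever $Y$
and $Z$ are. It then suffices to treat a \emph{fixed} velocity $v$, and the
translates $Y+tv$ and $Z+tv$ still have densities bounded by $m$. A truncation
takes care of the random duration of the legs.\hfill$\square$

\vskip 7pt
Together, the two lemmas give \cite[Theorem 5]{ZTY} with a corrected constant.

\begin{thm}
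\label{thm:bound}
Let Assumption \ref{aspt} hold, let $d^\pi_\mu,d^{\hp}_\mu\le M$, and let the
function $f$ in \eqref{deff} belong to $\dot H^1$. Put $K:=\|\nabla f\|_2$.
Then
\begin{equation}
\label{bound}
|\eta(\hp)-L^\pi(\hp)|\le C(\mu,\pi,\hp)\sqrt D,\qquad
C(\mu,\pi,\hp):=\frac K\kappa\sqrt{\frac{2MC_*}{\beta(\beta-c)}} .
\end{equation}
In particular,
\begin{equation}
\label{minor}
\eta(\hp)\ge\underline L^\pi(\hp):=L^\pi(\hp)-C(\mu,\pi,\hp)\max\big(D,\sqrt D\big).
\end{equation}
\end{thm}

Lemma \ref{lem:coupling} and Theorem \ref{thm:bound} are proved in Appendix
\ref{app3}. By \eqref{minor}, any $\hp$ with
$\underline L^\pi(\hp)\ge\eta(\pi)$ performs at least as well as $\pi$. This
is the property on which the minorization-maximization algorithm of \cite{ZTY}
relies.

\section{Examples}
\label{sc4}
In both examples $n=1$ and $p\equiv0$.

\subsection{The Constant in the Bound}
\label{sc41}
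In \cite[Theorem 5]{ZTY}, inequality \eqref{minor} is stated with the constant
\begin{equation}
\label{printed}
\frac{\sqrt M K}{2\beta^2c(\beta-c)}
\Big(\bar b^2+\frac{n\bar\sigma_0^2}{2\sigma_0^2}\Big).
\end{equation}
To test it, let $\beta\ge10$, $\theta\in(0,1]$, $\A=[-1,1]$,
$\mu=\mathcal N(0,1/\beta)$, and
\[
b=0,\quad \sigma^2(x,a)=2+a,\quad r(x,a)=1+ae^{-\beta x^2/2},\quad
\pi(a\mid x)=\frac12,\quad \hp(a\mid x)=\frac{1+\theta a}2 .
\]
Assumption \ref{aspt} holds with $\sigma_0^2=1$, $\bar\sigma_0^2=3$ and
$C_b=C_\sigma=1$, so $c=5$. (With these constants it holds for all policies
that are $1$-Lipschitz from $\R$ to $L^1(\A)$.)

The mean actions are $0$ and $\theta/3$. Hence $V\equiv1/\beta$ and
$f(x)=\frac\theta3e^{-\beta x^2/2}$, which gives $K=c_1\theta\beta^{1/4}$ for
a numerical constant $c_1>0$. The states $X_t$ and $\hat X_t$ are centered
Gaussians with variances $1/\beta+2t$ and $1/\beta+(2+\theta/3)t$. Their
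densities are at most $\sqrt\beta$, so we may take $M=\beta^{-1/2}$, and then
$\sqrt MK=c_1\theta$. Also $D\le\theta^2/3$, since
$\log(1+\theta a)\le\theta a$.

A centered Gaussian $G$ satisfies
$\E e^{-\beta G^2/2}=(1+\beta\operatorname{Var}G)^{-1/2}$. Substituting
$s=\beta t$ and using the mean value theorem, we get from \eqref{pdf} and
\eqref{local}
\begin{align*}
L^\pi(\hp)-\eta(\hp)
&=\frac\theta{3\beta}\int_0^\infty e^{-s}
\Big[(2+2s)^{-1/2}-\big(2+2s+\tfrac{\theta s}3\big)^{-1/2}\Big]\dd s\\
&\ge\frac{\theta^2}{18\beta}\int_0^\infty se^{-s}(2+3s)^{-3/2}\dd s .
\end{align*}
The error is thus at least a positive numerical multiple of $\theta^2/\beta$.
The penalty given by \eqref{printed} is $O(\theta^2/\beta^3)$, so the printed
statement fails for large $\beta$. The bound \eqref{bound} is
$O(\theta^2/\beta)$, so on this family it is sharp up to a numerical factor,
uniformly in $\theta$ and $\beta$.

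The discrepancy arises mainly at three places in \cite[Appendix B.3]{ZTY}.
Time is weighted by $\beta^{-1}e^{-\beta t}$ instead of $\beta e^{-\beta t}$;
an estimate of $W_2^2$ is used as an estimate of $W_2$; and the normalized
densities are bounded by $M$ instead of $\beta M$. The algorithms of
\cite{ZTY} do not use the value \eqref{printed}.

\subsection{The Boundary Term}
\label{sc42}
With an unbounded drift, \eqref{trans} is not automatic. Let $\beta=2$,
$\A=[-1,3]$, $\mu=\mathcal N(1,1)$, $b(x,a)=ax$, $\sigma=1$, and
$r(x,a)=(1-a)_+h(x)$ with $h(x):=\sqrt{1+x^2}$. Let $\pi$ be uniform on
$[-1,1]$ and $\hp$ uniform on $[1,3]$. Then $r_\hp=0$ and
$V(x)=\frac12\E h(x+B_\tau)\ge x/2$. The function $f=2(xV'-V)+\frac12V''$ is
bounded, because $|h'|,|h''|\le1$ and
\[
xh'(x+y)-h(x+y)=-1/h(x+y)-yh'(x+y).
\]
Both sides of \eqref{pdf} are therefore well defined. But $e^{-2t}\hat X_t$ is
a martingale with mean $1$, so $\E[e^{-2T_k}V(\hat X_{T_k})]\ge\frac12$ for
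every $k$, and \eqref{pdf} fails.

\section{Conclusion and Further Works}
\label{sc5}
The policy improvement bound of continuous RL follows from two applications of
It\^o's formula and one calculus inequality. The restriction $\beta>c$ enters
only through the coupling in Lemma \ref{lem:coupling}. Since Lemma
\ref{lem:key} accepts any coupling, it would be interesting to find one that
gives a useful bound for small $\beta$.

\begin{appendices}
\section{Proofs of Main Results}
\label{app}

\subsection{Proof of Theorem \ref{thm:pdf}}
\label{app1}
By \eqref{defq} and \eqref{deff},
$f-r_\hp=b_\hp\cdot\nabla V+\frac12\sigma_\hp^2\circ\nabla^2V-\beta V$.
Apply It\^o's formula to $e^{-\beta t}V(\hat X_t)$. Before time $T_k$ the
stochastic integrand is bounded, so
\[
\E\big[e^{-\beta T_k}V(\hat X_{T_k})\big]
=\eta(\pi)+\E\int_0^{T_k}e^{-\beta t}(f-r_\hp)(\hat X_t)\dd t .
\]
By dominated convergence, the right side tends to
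$\eta(\pi)+\int d^{\hp}_\mu f\dd x-\eta(\hp)$. This proves the equivalence.

For the last assertion, first fix the initial state $x$. Bounded coefficients
and the Burkholder--Davis--Gundy inequality show that
$\E\sup_{t\le j+1}|V(\hat X_t)|$ grows at most polynomially in $j$. Hence
$\sum_{j\ge0}e^{-\beta j}\sup_{t\le j+1}|V(\hat X_t)|$ is integrable. This sum
dominates $e^{-\beta t}|V(\hat X_t)|$ and forces it to tend to $0$, which
gives \eqref{trans}. So the formula holds from $\mu$-almost every $x$, and we
integrate over $x$.\hfill$\square$

\subsection{Proof of Lemma \ref{lem:key}}
\label{app2}
We may assume that $f$ is smooth. Indeed, mollifications of $f$ converge to it
almost everywhere and do not increase $\|\nabla f\|_2$. As $Y$ and $Z$ have
densities, the general case follows by Fatou's lemma.

Let $\phi$ be the standard Gaussian density on $\R^n$. Write $Z-Y=2Re$ with
$R\ge0$ and $|e|=1$. For $v\in\R^n$ put
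\[
g_v:=|v\cdot\nabla f|,\qquad
I_Y(v):=\int_0^Rg_v(Y+tv)\dd t,\qquad
I_Z(v):=\int_0^Rg_v(Z+tv)\dd t .
\]

\noindent\textit{Step 1: averaging}.
For every $w\in\R^n$ we have $Y+R(w+e)=Z+R(w-e)$. Integrating $\nabla f$ from
$Y$ and from $Z$ to this common point gives
\[
|f(Y)-f(Z)|\le I_Y(w+e)+I_Z(w-e).
\]
Multiply by $\min\{\phi(w+e),\phi(w-e)\}$ and integrate in $w$. This weight
has mass $\mathbb P(N>1)$ on each side of the hyperplane $w\cdot e=0$, and so
total mass $\kappa$. On the right, bound it by $\phi(w+e)$ in the first term
and by $\phi(w-e)$ in the second. We obtain
\begin{equation}
\label{step1}
\kappa\,|f(Y)-f(Z)|\le\int_{\R^n}\big(I_Y(v)+I_Z(v)\big)\phi(v)\dd v .
\end{equation}

\noindent\textit{Step 2: truncation}.
Fix $v\in\R^n$ and $\lambda>0$. We have $g_v\le\lambda t+(g_v-\lambda t)_+$,
and for each fixed $t$ the density of $Y+tv$ is at most $m$. Therefore
\begin{align*}
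\E I_Y(v)
&\le\frac\lambda2\E R^2+\int_0^\infty\E\big(g_v(Y+tv)-\lambda t\big)_+\dd t\\
&\le\frac\lambda2\E R^2
+m\int_{\R^n}\int_0^\infty\big(g_v(x)-\lambda t\big)_+\dd t\dd x
=\frac\lambda2\E R^2+\frac m{2\lambda}\|g_v\|_2^2 ,
\end{align*}
and likewise for $I_Z(v)$. Since
$\int\|g_v\|_2^2\,\phi(v)\dd v=\|\nabla f\|_2^2$, taking expectations in
\eqref{step1} yields
\[
\kappa\,\E|f(Y)-f(Z)|\le\lambda\,\E R^2+\frac m\lambda\|\nabla f\|_2^2 .
\]
The infimum of the right side over $\lambda$ is
$2\|\nabla f\|_2\sqrt{m\,\E R^2}$. As $2R=|Y-Z|$, this is
\eqref{key}.\hfill$\square$

\subsection{Proofs of Lemma \ref{lem:coupling} and Theorem \ref{thm:bound}}
\label{app3}
\textit{Proof} (of Lemma \ref{lem:coupling}).
At each state, $|b_\hp-b_\pi|\le\bar b\varepsilon$ and
$\|\sigma_\hp^2-\sigma_\pi^2\|_F\le\sqrt n\,\bar\sigma_0^2\varepsilon$.
Since $\sigma_\pi,\sigma_\hp\ge\sigma_0I$, the symmetric matrix
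$S:=\sigma_\hp-\sigma_\pi$ satisfies
\[
2\sigma_0\|S\|_F^2\le\operatorname{Tr}\big(S(\sigma_\hp+\sigma_\pi)S\big)
=S\circ(\sigma_\hp^2-\sigma_\pi^2)
\le\sqrt n\,\bar\sigma_0^2\varepsilon\,\|S\|_F .
\]
Thus $|b_\hp-b_\pi|^2+2\|S\|_F^2\le C_*\varepsilon^2$ everywhere.

Let $\Delta_t:=\hat X_t-X_t$. Adding and subtracting $b_\pi(\hat X_t)$ and
$\sigma_\pi(\hat X_t)$, and using (ii), (iii) and $2yz\le y^2+z^2$, we bound
the It\^o drift of $|\Delta_t|^2$:
\[
2\Delta_t\cdot\big(b_\hp(\hat X_t)-b_\pi(X_t)\big)
+\|\sigma_\hp(\hat X_t)-\sigma_\pi(X_t)\|_F^2
\le c|\Delta_t|^2+C_*\varepsilon^2 .
\]
The coefficients are bounded and $\Delta_0=0$, so
$u(t):=\E|\Delta_t|^2=O(t+t^2)$. Hence the stochastic integral has mean zero,
$\E u(\tau)<\infty$, and $u(t)\le\int_0^t(c\,u(s)+C_*\varepsilon^2)\dd s$.
Taking $t=\tau$ and applying \eqref{clock} gives
$\beta\,\E u(\tau)\le c\,\E u(\tau)+C_*\varepsilon^2$, as
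claimed.\hfill$\square$

\medskip\noindent
\textit{Proof} (of Theorem \ref{thm:bound}).
By Theorem \ref{thm:pdf} and \eqref{local},
$\eta(\hp)-L^\pi(\hp)=\beta^{-1}\E[f(\hat X_\tau)-f(X_\tau)]$.
The densities of $\hat X_\tau$ and $X_\tau$ are at most $\beta M$, so Lemmas
\ref{lem:key} and \ref{lem:coupling} give
\[
|\eta(\hp)-L^\pi(\hp)|
\le\frac K{\kappa\beta}\sqrt{\beta M\cdot\frac{C_*\varepsilon^2}{\beta-c}} .
\]
Pinsker's inequality, $\varepsilon^2\le2D$, now yields \eqref{bound}, and
\eqref{minor} follows.\hfill$\square$
\end{appendices}

\end{document}
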